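\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\F}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Pc}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\Pow}{\mathrm{Pow}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ml}{\underline m}
\newcommand{\mh}{\overline m}

\title{\bf Detection boundaries for time-varying correlation networks: false discovery control with unknown smoothness}
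\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how weak a link of a time-varying correlation network can be and still be discovered. Error control is required at a baseline smoothness, which may be no more than local stationarity, while the true curves may be smoother to an unknown degree. We find the exact detection exponent for the family-wise error rate and for three false discovery rates: integrated over time, uniform in time, and edge-wise. The family-wise exponent is fixed by the baseline. The other three increase with the number of links until they reach the rate for known smoothness. False discovery control can therefore find polynomially weaker links than family-wise control, or than any rule that thresholds valid $p$-values. The exponents are attained by a difference-based procedure that tests the smoothing bias of all its discoveries together. It is valid under arbitrary cross-sectional dependence, nonlinear serial dependence and trends with jumps.
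\end{abstract}

\section{Introduction}

Correlation networks are used in finance and neuroscience to summarize which components of a multivariate series move together, and in both fields the links come and go. Inferring such a network means testing
\begin{equation}\label{eq:H}
H_{z,t}:\ \rho_z(t)=0,\qquad z\in\B,\quad t\in(0,1],
\end{equation}
where $z$ specifies two components and a lag, and $\rho_z(t)$ is their correlation at rescaled time $t$. \citet{BW} control the family-wise error rate (FWER) of \eqref{eq:H} for non-stationary series with complex trends. They improve the power by a constant-factor variance reduction and leave the false discovery rate (FDR) for future work. \citet{LBW} control a time-varying FDR by applying the rule of \citet{BY} to bootstrap $p$-values.

Both procedures smooth over time, and smoothing carries signal to times at which there is none \citep{CF}. Both papers exclude this by assuming that the covariance curves have Lipschitz second derivatives and by taking a small bandwidth. Their thresholds are then at least of order $n^{-5/12}$ and $n^{-2/5}$, respectively, however smooth the curves are. The model itself, local stationarity, provides only Lipschitz curves. This raises a basic question. If the error guarantee may rely only on smoothness $s$, and the curves in fact have smoothness $\beta\ge s$, which links can be found?

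We answer this question at the level of exponents. Suppose that $n^\nu$ links of strength $n^{-r}$ are present at the same time. For each of four error criteria we find a number $r_\star$ with two properties. If $r<r_\star$, a procedure that is not told $r$, $\nu$ or $\beta$ finds all these links while its error tends to zero. If $r>r_\star$, no level-$\alpha$ procedure has worst-case power asymptotically above $\alpha$. Table~\ref{tab} shows the result when only local stationarity is assumed for validity.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Criterion & Exponent $r_\star$, capped at $\frac{\beta}{2\beta+1}$ & Links needed to adapt to all $\beta$\\
\midrule
FWER & $1/3$ & impossible\\
Edge-wise FDR & $\max\{1/3,\,(2+\nu)/7\}$ & $n^{3/2}$\\
Uniform FDR & $(2+\nu)/6$ & $n$\\
Integrated FDR & $(2+\nu)/5$ & $n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Detection exponents for $s=1$ and $\beta\ge2$.}\label{tab}
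\end{table}

In the sparse normal means model, the FDR and FWER thresholds differ only through a logarithmic term \citep{ACR}. Here they differ by a power of $n$ that grows with the size of the network. The gain cannot be obtained from $p$-values for the individual hypotheses. An optimal procedure must reject hypotheses for which no valid test has nontrivial power.

The mechanism is as follows. A curve of height $a$ and smoothness $s$ can fall to zero within a time $b=a^{1/s}$. One such dip is invisible when $nba^2\ll1$, and this fixes the FWER exponent. To spoil a false discovery proportion among $N$ edges, however, many dips are needed, and they can be detected together when $nba^2\sqrt J\gg1$. The effective number $J$ is $N/b$ if the dips must occur at a fixed fraction of all times. It is $N$ if they occur at one common time, and $Nb$ if each edge may dip at a time of its own. In the last case the few deep dips can also hide among the many shallow fluctuations of a smooth curve. Moments of higher order are then needed, and the exponent can have infinitely many regimes.

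Section~\ref{sec:main} defines the criteria, the exponents and the procedure. Section~\ref{sec:theory} states the results on error control, recovery and optimality. Section~\ref{sec:impl} comments on tuning and Section~\ref{sec:future} concludes. All proofs are in Appendix~\ref{sec:proof}.

\section{Main results}\label{sec:main}

We write $|x|_q$ for the $\ell_q$ norm of a vector, $\|V\|_q=(\E|V|^q)^{1/q}$, and $|A|$ for the size of a finite set. Throughout, $g=g_n$ is an integer with $\log^2n\le g=n^{o(1)}$, and the dimension satisfies $\log p=O(\log n)$.

The observations follow the model of \citet{BW},
\[
Y_{j,i}=\mu_i(j/n)+G_i(j/n,\F_j),\qquad 1\le j\le n,\quad 1\le i\le p.
\]
Here $\mu_i$ is deterministic, $\F_j=(\dots,\xi_{j-1},\xi_j)$ with i.i.d.\ random elements $\xi_j$, and $G_i(t,\F_0)$ has mean zero and variance $\sigma_i^2(t)$. The set $\B$ consists of triples $z=(i,l,h)$ with $0\le h\le g$, and with $i<l$ when $h=0$. Put
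\[
\gamma_z(t)=\E\{G_i(t,\F_0)G_l(t,\F_h)\},\qquad \rho_z(t)=\gamma_z(t)/\{\sigma_i(t)\sigma_l(t)\}.
\]
We call $z$ an \emph{edge} and $(z,t)$ a \emph{link}. Let $\lambda$ be the product of counting measure and Lebesgue measure on $\B\times(0,1]$.

\subsection{Error criteria and detection exponents}

A procedure, possibly randomized, returns a measurable set $\RR$ of links. A link in $\RR$ is false if $\rho_z(t)=0$. Let $\FDP(t)$ be the proportion of false links among the links of $\RR$ at time $t$, with $0/0=0$. We consider the losses
\begin{gather*}
\ell_{\rm F}=\one(\RR\text{ contains a false link}),\qquad
\ell_{\rm E}=\frac{\#\{\text{edges with a false link in }\RR\}}{\#\{\text{edges with a link in }\RR\}},\\
\ell_{\rm U}=\sup_t\FDP(t),\qquad \ell_{\rm I}=\int_0^1\FDP(t)\,dt .
\end{gather*}
Their expectations are the FWER and the edge-wise, uniform and integrated FDR. For $r>0$ and $\nu\ge0$, the links to be recovered are
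\[
\Sc=\Sc(r,\nu)=\bigl\{(z,t):\ |\rho_z(t)|\ge n^{-r},\ \ \#\{z'\in\B:|\rho_{z'}(t)|\ge n^{-r}\}\ge n^\nu\bigr\}.
\]
For $1\le s\le\beta$, the detection exponents are
\begin{equation}\label{eq:r}
r_{\rm F}=\frac{s}{2s+1},\quad
r_{\rm U}=\min\Bigl\{\frac{\beta}{2\beta+1},\frac{s(2+\nu)}{4s+2}\Bigr\},\quad
r_{\rm I}=\min\Bigl\{\frac{\beta}{2\beta+1},\frac{s(2+\nu)}{4s+1}\Bigr\},
\end{equation}
and
\begin{equation}\label{eq:rE}
r_{\rm E}=\inf_{k=2,4,6,\dots}r_k,\qquad
r_k=\max\Bigl\{\frac{s_k}{2s_k+1},\ \frac{s_k(k+\nu)}{k(2s_k+1)+1}\Bigr\},
\end{equation}
where $s_2=s$ and $s_k=\max\{s,\beta-1/(k-2)\}$ for $k\ge4$. Note that $r_k\to\beta/(2\beta+1)$ and that $r_{\rm F}\le r_{\rm E}\le r_{\rm U}\le r_{\rm I}$.

\subsection{Difference-based candidate networks}

Since $\rho_z$ and $\gamma_z$ have the same zeros, we work with covariances. Fix an integer $K\ge\max(2,s)$. Let $M$ be the largest power of two with $n/M\ge5g(Kg+1)$, so that $M\asymp n/g^2$. Split $(0,1]$ into the \emph{blocks} $I_u=((u-1)/M,u/M]$. For $1\le u\le M$, $0\le v\le Kg$ and $z=(i,l,h)$, define
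\begin{equation}\label{eq:X}
X^v_{z,u}=(Y_{j,i}-Y_{j-g,i})(Y_{j+h,l}-Y_{j+h+2g,l})+\zeta^v_{z,u},
\end{equation}
where $j=\lfloor(u-1)n/M\rfloor+5gv+2g$. The $\zeta^v_{z,u}$ are independent uniform variables on $[-1/n,1/n]$, added only to simplify a coupling argument. The differences remove the trend, and the vectors $X_z^v=(X^v_{z,u})_{u\le M}$ are nearly independent noisy copies of the curve $\gamma_z$. Copy $0$ proposes discoveries and the other copies test them.

For a power of two $m\le M$, split $\{1,\dots,M\}$ into \emph{cells} of $m$ consecutive blocks. Let $\Pi_m$ be the orthogonal projection of $\mathbb R^M$ onto the vectors that are polynomials of degree at most $K$ on each cell. Let $\mathcal A$ be the set of numbers $2^{-j}$, $j\in\mathbb Z$, in $[g^8n^{-1/2},1]$. For a threshold $a\in\mathcal A$, let $\ml_a$ and $\mh_a$ be the smallest powers of two with
\[
\ml_a\ge M(a/g)^{1/s},\qquad \mh_a\ge\max(\ml_a,\,g^5/a^2).
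\]
At length $\ml_a$ the bias is small by assumption. At length $\mh_a$ the noise is small. We smooth at the second length and threshold:
\begin{equation}\label{eq:D}
\hat\gamma_{z,a}=\Pi_{\mh_a}X^0_z,\qquad D_a(u)=\{z\in\B:|\hat\gamma_{z,a}(u)|>a\}.
\end{equation}
A \emph{candidate} is a nonempty set of the form $\bigcup_{u\in\mathcal U}D_a(u)\times I_u$, where the sets $\mathcal U$ of blocks are specified below.

\subsection{Controlling false discoveries by testing the pooled bias}

The bias that arises between the lengths $\ml_a$ and $\mh_a$ has to be checked from the data. Consider the vectors in $\mathbb R^m$ that are polynomials of degree at most $K$ on each half and are orthogonal to all polynomials of degree at most $K$. They form a space of dimension $K+1$. Fix an orthogonal basis whose elements $w$ satisfy $|w|_2^2=1/m$, and call them the \emph{filters} of length $m$. These are discrete versions of the multiwavelets of \citet{Al}. Write $\langle w,f\rangle_c$ for the inner product of $w$ with the restriction of $f\in\mathbb R^M$ to a cell $c$ of length $m$. Let $\mathcal W_a$ be the set of filters with $\ml_a<m\le\mh_a$.

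Each criterion has its own candidates. For each filter, a candidate carries weights $\omega_{z,c}$ that bound the loss caused by errors of edge $z$ in cell $c$.
\begin{itemize}[leftmargin=2.5em]
\item[(U)] $\mathcal U=\{u\}$ is a single block, and $\omega_{z,c}=\one(u\in c,\ z\in D_a(u))/|D_a(u)|$.
\item[(I)] $\mathcal U=\{u:|D_a(u)|\ge N\}$ with $N\in\{1,2,4,\dots\}$, $N\le|\B|$, and
\[
\omega_{z,c}=M^{-1}\sum_{u\in\mathcal U\cap c}\one(z\in D_a(u))/|D_a(u)|.
\]
\item[(E)] $\mathcal U$ contains all blocks, and $\omega_{z,c}=\one(z\in E_a)/|E_a|$ with $E_a=\bigcup_uD_a(u)$.
\item[(F)] $\mathcal U$ contains all blocks, and only thresholds with $\mathcal W_a=\emptyset$ are used.
\end{itemize}
All these weights satisfy
\begin{equation}\label{eq:adm}
\omega_{z,c}\ge0,\qquad \sum_z\max_c\omega_{z,c}\le1 .
\end{equation}
For even $k\le K$, we estimate the pooled bias $\sum_{z,c}\omega_{z,c}\langle w,\gamma_z\rangle_c^k$ by each of the $g$ statistics
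\begin{equation}\label{eq:T}
T_\iota=\sum_{z,c}\omega_{z,c}\prod_{v=1}^k\bigl\langle w,X_z^{(\iota-1)K+v}\bigr\rangle_c,\qquad \iota=1,\dots,g .
\end{equation}
The candidate \emph{passes} $(w,k)$ if $|T_\iota|>(a/g^3)^k$ for fewer than $\sqrt g$ values of $\iota$.

\begin{algorithm}[ht]
\caption{Network discovery for the criterion $\star\in\{\rm F,E,U,I\}$}\label{alg}
\begin{algorithmic}[1]
\State Compute the products \eqref{eq:X}.
\State For every $a\in\mathcal A$, compute \eqref{eq:D} and form the candidates of type $\star$.
\State Accept a candidate if, for each $w\in\mathcal W_a$, it passes $(w,k)$ for some even $k$ with $2\le k\le K$.
\State Return the union $\hat\RR_\star$ of the accepted candidates.
\end{algorithmic}
\end{algorithm}

The test uses no estimate of the dependence between edges. Proposition~\ref{pr:mom} shows that the second and fourth moments of $T_\iota$ are comparable, up to a negligible term, whatever that dependence is. Thus $T_\iota$ cannot be small in nearly all replicates unless the pooled bias is small.

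\begin{remark}\label{rm:lit}
For a single curve, honest confidence bands cannot adapt to smoothness \citep{Low,GW} without a restriction such as self-similarity \citep{GN}. The exponent $r_{\rm F}$ is the testing form of this known obstruction. Estimating a quadratic bias on a second sample is the idea behind the confidence balls of \citet{RV}. At $\nu=0$, $r_{\rm I}$ is the rate found there and, for coverage averaged over the domain, by \citet{CLM}. \citet{AKP} obtain average coverage for many normal means from estimated second and fourth moments of the bias. Unbiased estimation of even powers and moment-matching priors come from \citet{LNS} and \citet{CL}; \citet{KMWB} treat the related tolerant testing problems. Using replicates in place of a variance estimate is in the spirit of \citet{KBW}. Difference-based covariance estimators under jumps are studied by \citet{TM}, \citet{CLZ} and \citet{BW}. To our knowledge, the three FDR boundaries and their attainment by a procedure valid under arbitrary cross-sectional dependence are new.
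\end{remark}

\section{Theoretical properties}\label{sec:theory}

Let $\mathcal H^s(L)$ be the class of functions on $[0,1]$ whose derivative of order $\lceil s\rceil-1$ is H\"older continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\F_j^*$ be $\F_j$ with $\xi_0$ replaced by an independent copy, as in \citet{Wu}.

\begin{assumption}\label{as:1}
For all $i\le p$, $z\in\B$ and $t,t'\in[0,1]$:
\begin{enumerate}[label=(A\arabic*)]
\item $\|G_i(t,\F_0)-G_i(t',\F_0)\|_4\le L|t-t'|$;
\item $\E\exp(|G_i(t,\F_0)|/L)\le2$ and $\sigma_i(t)\ge1/L$;
\item $\|G_i(t,\F_j)-G_i(t,\F_j^*)\|_4\le Le^{-j/L}$ for $j\ge0$;
\item $|\mu_i((j+1)/n)-\mu_i(j/n)|$ is at most $L$ for all $j$, and at most $L/n$ for all but $Ln^{(s-1)/(2s)}$ values of $j$;
\item $\gamma_z\in\mathcal H^s(L)$.
\end{enumerate}
\end{assumption}

Let $\Pc$ be the class of models satisfying Assumption~\ref{as:1}. Conditions (A1)--(A3) express local stationarity, sub-exponential tails and short memory. They place no restriction on the dependence between components. For $s=1$, (A5) follows from (A1) and (A2) after enlarging $L$, and (A4) allows boundedly many jumps in each trend. For $s=3$, the smoothness assumed by \citet{BW} and \citet{LBW}, it allows of order $n^{1/3}$ jumps.

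The next assumption is used only for power. Let $(\F_j')$ and $(\F_j'')$ be independent copies of $(\F_j)$, and let $\Omega(t)$ be the covariance matrix of the variables
\[
Q_z(t)=\{G_i(t,\F_0)-G_i(t,\F'_0)\}\{G_l(t,\F_h)-G_l(t,\F''_h)\},\qquad z=(i,l,h)\in\B .
\]

\begin{assumption}\label{as:2}
For all $z\in\B$, $\gamma_z\in\mathcal H^\beta(L)$. For all $t$, the eigenvalues of $\Omega(t)$ are at most $L$.
\end{assumption}

Let $\Pc_\beta\subset\Pc$ be the subclass satisfying Assumption~\ref{as:2}. The eigenvalue bound holds, for a suitable $L$, for every Gaussian series whose local spectral density matrix has bounded operator norm. Indeed, centered jointly Gaussian vectors satisfy $\mathrm{Var}(U^\top AV)\le2\|\Cov U\|_{\rm op}\|\Cov V\|_{\rm op}\,\mathrm{tr}(A^\top A)$. Some condition of this kind is needed, because identical copies of one pair carry no more information than that pair.

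\begin{theorem}[Error control]\label{th:valid}
For each $\star\in\{\rm F,E,U,I\}$ and all fixed $s\ge1$, $L$ and $K\ge\max(2,s)$,
\[
\sup_{P\in\Pc}P\{\ell_\star(\hat\RR_\star)>1/g\}\to0 .
\]
In particular, $\sup_{P\in\Pc}\E\,\ell_\star(\hat\RR_\star)\to0$.
\end{theorem}

\begin{theorem}[Recovery]\label{th:power}
Let $0<r<r_\star$ and $K\ge\max(2,\beta)$. For $\star={\rm E}$, let also $K\ge2+1/\{\beta-(2\beta+1)r\}$. Then
\[
\inf_{P\in\Pc_\beta}P\{\Sc(r,\nu)\subset\hat\RR_\star\}\to1 .
\]
\end{theorem}

For the converse we ask much less of a procedure than full recovery. Define its power as the worst expected fraction of $\Sc$ that it finds,
\[
\Pow(\RR)=\inf_{P\in\Pc_\beta:\ \lambda(\Sc)>0}\ \E\,\frac{\lambda(\RR\cap\Sc)}{\lambda(\Sc)} .
\]

\begin{theorem}[Optimality]\label{th:lower}
Let $L$ exceed a sufficiently large absolute constant. Suppose that $\B$ contains $g^2\lceil n^\nu\rceil$ lag-zero edges, no two of which share a node. If $r>r_\star$, then every sequence of procedures satisfies
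\[
\Pow(\RR)\le\sup_{P\in\Pc}\E\,\ell_\star(\RR)+o(1).
\]
\end{theorem}

Above the boundary, therefore, nothing improves on reporting every link with probability $\alpha$ and none otherwise. The proof uses only Gaussian observations that are independent over time and have no trend. Hence the trends, serial dependence and non-Gaussianity allowed in $\Pc$ cost nothing in the exponents.

The criterion of \citet{LBW} is the expectation of $\ell_q=(\int_0^1\FDP(t)^q\,dt)^{1/q}$ with $q=o(\log n)$. The next result gives its boundary and the limit of methods based on $p$-values.

\begin{corollary}\label{co}
Let $L$ and $\B$ be as in Theorem~\ref{th:lower}.
\begin{enumerate}[label=(\roman*)]
\item Let $1\le q=o(\log n)$ and choose $g$ with $q=o(\log g)$. Then the error $\E\ell_q(\hat\RR_{\rm I})$ tends to zero uniformly over $\Pc$, and Theorem~\ref{th:lower} holds for $\ell_q$ with exponent $r_{\rm I}$. If instead $q/\log n\to\infty$, the same is true with $\hat\RR_{\rm U}$ and $r_{\rm U}$.
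\item Suppose that $P\{(z,t)\in\RR\}\le\alpha$ whenever $P\in\Pc$ and $\rho_z(t)=0$. Then $\Pow(\RR)\le\alpha+o(1)$ for every $r>s/(2s+1)$, whatever $\nu$ and $\beta$ are.
\end{enumerate}
\end{corollary}

Part (ii) covers the level-$\alpha$ rules of \citet{BH} and \citet{BY} applied to any $p$-values that are valid over $\Pc$.

\begin{remark}\label{rm:E}
Put $\nu_k(r)=r/s_k+k(2r+r/s_k-1)$. Then $r_k\ge r$ if and only if $r\le s_k/(2s_k+1)$ or $\nu_k(r)\le\nu$. Let $s=1$, $\beta\ge2$ and $k\ge4$. At $r=s_k/(2s_k+1)$ we have $\nu_k\le1/4<\nu_2$. At $r=\beta/(2\beta+1)$ we have $(2\beta+1)\nu_k\le8/3<3\beta-2=(2\beta+1)\nu_2$. Both functions are affine, so $\nu_k\le\nu_2$ between these points. This gives the entry in Table~\ref{tab}. For smaller $\beta$ the higher orders matter. For instance, $s=1$, $\beta=5/4$ and $1/3\le\nu\le1/2$ give $r_{\rm E}=r_6=(6+\nu)/19$.
\end{remark}

\section{Implementation}\label{sec:impl}

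Algorithm~\ref{alg} takes the baseline $s$ and the integers $g$ and $K$. It needs no bandwidth and does not use $L$. The choice $g=\lceil\log^2n\rceil$ suffices for the three theorems, and a larger $g$ allows more lags. For the criteria F, U and I, one value of $K$ attains the boundary for all $\nu$ and all $\beta\le K$. For E it does so except within $O(1/K)$ of the cap $\beta/(2\beta+1)$. The running time is polynomial in $n$. The powers of $g$ were chosen to keep the proofs short and are far too conservative for ordinary sample sizes. The algorithm establishes attainability, and we make no claim about its finite-sample performance.

\section{Conclusion and future work}\label{sec:future}

The error criterion determines the rate at which the links of a time-varying network can be found when their smoothness is unknown. Family-wise control is tied to the smoothness one is prepared to assume. With enough links, false discovery control is not, because the discoveries themselves provide the data needed to check the bias.

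Our results leave open the subpolynomial factors at the boundary and the criterion $\ell_q$ with $q\asymp\log n$. The lower bound uses disjoint pairs, so it does not cover networks with more simultaneous links than nodes, although Theorems~\ref{th:valid} and~\ref{th:power} do. A bootstrap calibration of \eqref{eq:T} would be the natural route to a practical method.

\appendix
\section{Proofs}\label{sec:proof}

The positive constants $C$ and $c_0$ do not depend on $n$ or on the model in $\Pc$, and $n$ is large. A probability is \emph{negligible} if it is $O(n^{-A})$ for every $A$, uniformly over the models considered. An example is $e^{-c_0g}$. When it is projected or filtered, $\gamma_z$ stands for the vector $(\gamma_z(u/M))_{u\le M}$. By (A1) and (A2), $\gamma_z$ is bounded and Lipschitz, and the entries of $\Omega(t)$ are bounded.

Put $\phi=(s-1)/(2s)$ and $\eta=g^4n^{-1/2}$. For $a\in\mathcal A$ we have $\ml_a\ge c_0n^{1-1/(2s)}/g^2$ and $\mh_a\le M$. Hence
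\begin{equation}\label{eq:eta}
\eta\le a/g^4,\qquad g^2n^\phi/m\le C\eta\quad\text{for all }m\ge\ml_a .
\end{equation}
We first give three propositions.

\begin{proposition}[Reduction to independent vectors]\label{pr:red}
Under Assumption~\ref{as:1}, the law of the array \eqref{eq:X} is within negligible total variation distance of the law of an array with the following properties.
\begin{enumerate}[label=(\roman*)]
\item The vectors $(X^v_{z,u})_{z\in\B}$ are independent over $(u,v)$, and $|X^v_{z,u}|\le Cg^2$.
\item There are sets $J_z$ of at most $Cn^\phi$ blocks such that
\begin{align*}
|\E X^v_{z,u}-\gamma_z(u/M)|&\le C/M &&(u\notin J_z),\\
|\Cov(X^v_{z,u},X^v_{z',u})-\Omega_{zz'}(u/M)|&\le C/M &&(u\notin J_z\cup J_{z'}).
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\bar G_i(t,j)=\E\{G_i(t,\F_j)\mid\xi_{j-g+1},\dots,\xi_j\}$. Adding one innovation at a time to the conditioning and using (A3) gives $\|G_i(t,\F_j)-\bar G_i(t,j)\|_4\le Ce^{-c_0g}$. By Jensen's inequality, $\bar G_i$ satisfies the exponential bound in (A2). Let $\tilde\epsilon_{j,i}$ be $\bar G_i(j/n,j)$ clipped to $[-g,g]$ and then centered. It follows that $\|G_i(j/n,\F_j)-\tilde\epsilon_{j,i}\|_4\le Ce^{-c_0g}$.

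Define $\tilde X$ by \eqref{eq:X} with these errors. Given the innovations, $X$ and $\tilde X$ are shifts of the same product of uniform laws. Their total variation distance is thus at most $n\sum_{z,u,v}\E|X^v_{z,u}-\tilde X^v_{z,u}|$, which is negligible. The vector with index $(u,v)$ uses only the innovations $\xi_{j-2g+1},\dots,\xi_{j+3g}$, and these ranges are disjoint. Each difference in \eqref{eq:X} is at most $Cg$ in absolute value by (A4). This proves (i).

Let $J_z$ consist of the blocks in which $\mu_i$ or $\mu_l$ has an increment larger than $L/n$. For $u\notin J_z$, (A1) shows that each of the two differences is within $C/M$ in $\mathcal L^4$ of the same difference of the variables $\bar G(u/M,\cdot)$. The times $j-g$, $[j,j+g]$ and $[j+2g,j+3g]$ use disjoint innovations. So the products of these differences have the joint law of the $Q_z(u/M)$ with every $G$ replaced by its conditional expectation given the last $g$ innovations. H\"older's inequality now gives (ii).
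\end{proof}

The output of Algorithm~\ref{alg} is a function of the array. In proving Theorems~\ref{th:valid} and~\ref{th:power} we therefore assume (i) and (ii).

\begin{proposition}[Projections and filters]\label{pr:proj}
Let $m>2K$ and let $w$ range over the filters of length $m$.
\begin{enumerate}[label=(\roman*)]
\item The entries of $\Pi_m$ and of $w$ are at most $C/m$ in absolute value.
\item If block $u$ lies in cell $c$, then $|(\Pi_{m/2}f-\Pi_mf)(u)|\le C\max_w|\langle w,f\rangle_c|$.
\item If $f\in\mathcal H^\sigma(L)$ with $\sigma\le K$, then $|f-\Pi_mf|_\infty+|\langle w,f\rangle_c|\le C(m/M)^\sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $m>K$, the Gram matrices $(m^{-1}\sum_{j\le m}(j/m)^{i+i'})_{0\le i,i'\le K}$ are positive definite, and they converge to a positive definite limit. So a polynomial vector $x\in\mathbb R^m$ of degree at most $K$ satisfies $|x|_\infty\le Cm^{-1/2}|x|_2$. Apply this to an orthonormal basis of such vectors, and to each half of $w$, to get (i). On $c$ we have $\Pi_{m/2}f-\Pi_mf=\sum_wm\langle w,f\rangle_c\,w$, which gives (ii). For (iii), subtract a Taylor polynomial of $f$ on each cell and use (i).
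\end{proof}

Now fix $a\in\mathcal A$, a filter $w\in\mathcal W_a$ of length $m$, an even $k\le K$ and deterministic weights satisfying \eqref{eq:adm}. Put $\theta_{z,c}=\langle w,\gamma_z\rangle_c$. Let $\Sigma_c=\sum_{u\in c}w_u^2\,\Omega(u/M)$, where $w$ is indexed by the blocks of $c$. Define
\[
\Theta=\sum_{z,c}\omega_{z,c}\theta_{z,c}^k,\qquad
V^2=\sum_c\sum_{z,z'}\omega_{z,c}\omega_{z',c}(\Sigma_{c,zz'})^k .
\]

\begin{proposition}[Moment equivalence]\label{pr:mom}
Each statistic $T=T_\iota$ satisfies
\[
\Theta+V\le C(\|T\|_2+\eta^k),\qquad \|T\|_4\le C(\Theta+V+\eta^k).
\]
\end{proposition}

\begin{proof}
Write $T=F(\hat\theta^1,\dots,\hat\theta^k)$, where $F(x^1,\dots,x^k)=\sum_{z,c}\omega_{z,c}\prod_vx^v_{z,c}$ and the $\hat\theta^v$ are the independent arrays of filtered values in \eqref{eq:T}. Different cells are independent. Let $\theta^v=\E\hat\theta^v$, and let $\Sigma_c^v$ be the covariance matrix of $\hat\theta^v$ in cell $c$.

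\textbf{Step 1: approximation errors.} Put $e_{z,c}=1/M+g^2|J_z\cap c|/m$. By \eqref{eq:eta}, $\sum_ce_{z,c}\le C\eta$. Propositions~\ref{pr:red} and~\ref{pr:proj} give
\[
|\theta^v_{z,c}-\theta_{z,c}|\le Ce_{z,c},\qquad
|\Sigma^v_{c,zz'}-\Sigma_{c,zz'}|\le C\frac{g^2}{m}(e_{z,c}+e_{z',c})\le C\eta(e_{z,c}+e_{z',c}).
\]
By \eqref{eq:adm},
\begin{equation}\label{eq:err}
\sum_{z,c}\omega_{z,c}e_{z,c}^k\le C\eta^k,\qquad
\sum_c\sum_{z,z'}\omega_{z,c}\omega_{z',c}\,\eta^k(e_{z,c}+e_{z',c})^k\le C\eta^{2k}.
\end{equation}

\textbf{Step 2: the first inequality.} If $k$ is even and $|x_v-x|\le e$ for $v\le k$, then $\prod_vx_v\ge2^{-k}x^k-4^ke^k$. To see this, treat $|x|\ge2e$ and $|x|<2e$ separately. With \eqref{eq:err}, this gives $\E T\ge2^{-k}\Theta-C\eta^k$.

Next expand $T$ by writing each $\hat\theta^v$ as its mean plus a centered part. The term in which all $k$ factors are centered is orthogonal to the others. Hence
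\[
\E T^2\ge\sum_c\sum_{z,z'}\omega_{z,c}\omega_{z',c}\prod_v\Sigma^v_{c,zz'}\ge2^{-k}V^2-C\eta^{2k}.
\]
Together these two bounds prove the first inequality.

\textbf{Step 3: a fourth moment bound.} Write $\hat\theta^v=\theta^v+\sum_uZ^v_u$, where $Z_u^v$ is the centered contribution of block $u$. The $Z_u^v$ are independent. They take values in the set $\mathcal Y$ of arrays that are supported on one cell and have entries bounded by $C\eta$.

For a $k$-linear map $\Phi$ into a Hilbert space, consider $\E|\Phi(\hat\theta^1,\dots,\hat\theta^k)|^2$ with any subset of the arguments, possibly empty, replaced by fixed elements of $\mathcal Y$. Let $\kappa(\Phi)$ be the supremum of these expectations. We claim that
\begin{equation}\label{eq:ros}
\E|\Phi(\hat\theta^1,\dots,\hat\theta^k)|^4\le C_k\,\kappa(\Phi)\,\E|\Phi(\hat\theta^1,\dots,\hat\theta^k)|^2 .
\end{equation}
The proof iterates Rosenthal's inequality, as in \citet{GLZ}. The claim is trivial for $k=0$. If $S$ is a constant plus a sum of independent centered vectors $S_u$ in a Hilbert space, expanding the fourth power gives $\E|S|^4\le C\{(\E|S|^2)^2+\sum_u\E|S_u|^4\}$. Apply this to the last argument of $\Phi$, conditionally on the others. With $\E_k$ denoting expectation over $\hat\theta^k$,
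\[
\E|\Phi|^4\le C\,\E(\E_k|\Phi|^2)^2+C\sum_u\E|\Phi(\hat\theta^1,\dots,\hat\theta^{k-1},Z^k_u)|^4 .
\]
For the first term, regard $\Phi(\cdot,\hat\theta^k)$ as a $(k-1)$-linear map into the Hilbert space of square integrable functions of $\hat\theta^k$. For the second, condition on $Z^k_u=y$ and use the map $\Phi(\cdot,y)$. Both maps have $\kappa\le\kappa(\Phi)$. The induction hypothesis and the bound $\sum_u\E|\Phi(\hat\theta^1,\dots,\hat\theta^{k-1},Z^k_u)|^2\le\E|\Phi|^2$ prove \eqref{eq:ros}. In particular, $\E T^4\le C\kappa(F)^2$.

\textbf{Step 4: the bound on $\kappa(F)$.} Let the arguments of $F$ be independent, with means $x^v$, covariance matrices $\Gamma^v_c$ within cells, and no covariance between cells. The inequality of arithmetic and geometric means gives
\begin{align*}
\E F^2&=\sum_{z,c,z',c'}\omega_{z,c}\omega_{z',c'}\prod_v\bigl\{x^v_{z,c}x^v_{z',c'}+\one(c=c')\Gamma^v_{c,zz'}\bigr\}\\
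&\le C\sum_v\Bigl[\Bigl\{\sum_{z,c}\omega_{z,c}(x^v_{z,c})^k\Bigr\}^2+\sum_c\sum_{z,z'}\omega_{z,c}\omega_{z',c}(\Gamma^v_{c,zz'})^k\Bigr].
\end{align*}
For an argument fixed in $\mathcal Y$, the bracket is at most $C\eta^{2k}$ by \eqref{eq:adm}. For the argument $\hat\theta^v$, it is at most $C(\Theta^2+V^2+\eta^{2k})$ by Step 1. This proves the second inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{th:valid}}

\textbf{Step 1: every false link has a large bias coefficient.} By Proposition~\ref{pr:proj}(i) and \eqref{eq:eta}, $|\E\hat\gamma_{z,a}-\Pi_{\mh_a}\gamma_z|_\infty\le C\eta=o(a)$. By Hoeffding's inequality, an entry of $\hat\gamma_{z,a}$ deviates from its mean by more than $a/4$ with probability at most $2\exp(-c_0a^2\mh_a/g^4)\le2e^{-c_0g}$. So, outside an event of negligible probability,
\begin{equation}\label{eq:E0}
|\hat\gamma_{z,a}-\Pi_{\mh_a}\gamma_z|_\infty\le a/2\qquad\text{for all }z\in\B,\ a\in\mathcal A .
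\end{equation}
Assume \eqref{eq:E0}. Suppose that $z\in D_a(u)$ and $\gamma_z(t)=0$ for some $t\in I_u$. Then $|\Pi_{\mh_a}\gamma_z(u)|>a/2$. On the other hand, (A5) and Proposition~\ref{pr:proj}(iii) give $|\Pi_{\ml_a}\gamma_z(u)|\le C/M+Ca/g\le a/4$. Telescope over the $O(\log n)$ lengths between $\ml_a$ and $\mh_a$ and use Proposition~\ref{pr:proj}(ii). For some $w\in\mathcal W_a$ and the cell $c$ containing $u$, we obtain
\[
|\langle w,\gamma_z\rangle_c|\ge c_0a/\log n>a/g .
\]
If $\mathcal W_a$ is empty this is impossible, which proves the case F. In the other cases, the definition of the weights shows that each candidate $D$ satisfies
\begin{equation}\label{eq:loss}
\ell_\star(D)\le\sum_{w\in\mathcal W_a}\sum_{z,c}\omega_{z,c}\,\one\bigl(|\langle w,\gamma_z\rangle_c|>a/g\bigr).
\end{equation}

\textbf{Step 2: a large pooled bias is detected.} Condition on copy $0$, which fixes the candidates and their weights. Suppose that $\Theta\ge C_1(a/g^3)^k$ for a large constant $C_1$. Since $\eta\le a/g^3$, Proposition~\ref{pr:mom} gives $\|T_\iota\|_2\ge3(a/g^3)^k$, and then $\|T_\iota\|_4\le C\|T_\iota\|_2$. The Paley--Zygmund inequality yields
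\[
P\{|T_\iota|>(a/g^3)^k\}\ge P\{T_\iota^2\ge\E T_\iota^2/4\}\ge c_0 .
\]
The $g$ statistics are independent, so the candidate passes $(w,k)$ with negligible probability. There are polynomially many tests. Outside an event of negligible probability, every passed test therefore has $\Theta<C_1(a/g^3)^k$.

\textbf{Step 3: the union.} For an accepted candidate, Markov's inequality and Step 2 bound each inner sum in \eqref{eq:loss} by $C_1g^{-2k}\le C_1g^{-4}$. Thus $\ell_\star(D)\le Cg^{-4}\log n$. Both $\FDP(t)$ and $\ell_{\rm E}$ are subadditive under unions of sets of links. For E and I there are $O(\log^2n)$ candidates. For U, only $O(\log n)$ candidates have a link at any given time. Hence $\ell_\star(\hat\RR_\star)\le Cg^{-4}\log^3n\le1/g$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:power}}

We may assume $\Sc\ne\emptyset$. Choose $a\in\mathcal A$ with $n^{-r}/(8L^2)<a\le n^{-r}/(4L^2)$. Then $|\gamma_z(t)|\ge4a$ on $\Sc$ by (A2). Put $d=\beta(1-2r)-r$, which is positive because $r<\beta/(2\beta+1)$.

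\textbf{Step 1: the candidates contain $\Sc$.} If $\mh_a=\ml_a$, then $|\gamma_z-\Pi_{\mh_a}\gamma_z|_\infty\le Ca/g$. Otherwise $\mh_a\le2g^5/a^2$, and this bias is at most $C(\mh_a/M)^\beta=an^{-d+o(1)}$. In both cases \eqref{eq:E0} implies that $z\in D_a(u)$ whenever $(z,t)\in\Sc$ and $t\in I_u$. For such blocks $|D_a(u)|\ge n^\nu$.

If $r<s/(2s+1)$, then $\mathcal W_a$ is empty and all candidates with threshold $a$ are accepted. This proves the case F. For U, consider the candidates whose block meets $\Sc$. For I, consider the candidate with $n^\nu/2<N\le n^\nu$. For E, consider the only candidate with threshold $a$. It remains to show that these are accepted.

\textbf{Step 2: a sufficient condition for passing.} Condition on copy $0$ and assume \eqref{eq:E0}. Let $w\in\mathcal W_a$ have length $m$, and write $m/M=n^{-\tau}$. Then $m=n^{1-\tau+o(1)}$ and
\begin{equation}\label{eq:tau}
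1-2r-o(1)\le\tau\le r/s+o(1).
\end{equation}
By Assumption~\ref{as:2}, $\|\Sigma_c\|_{\rm op}\le L/m$, so $\sum_{z'}(\Sigma_{c,zz'})^k\le(L/m)^k$. Using $2\omega\omega'\le\omega^2+\omega'^2$ and Proposition~\ref{pr:proj}(iii), we get
\begin{equation}\label{eq:TV}
\Theta/a^k\le|\omega|_1\,n^{-k(\beta\tau-r)+o(1)},\qquad
V^2/a^{2k}\le|\omega|_2^2\,n^{k(2r+\tau-1)+o(1)} .
\end{equation}
Also $\eta/a=n^{r-1/2+o(1)}$. Suppose that for some even $k\le K$ both bounds in \eqref{eq:TV} are at most a fixed negative power of $n$. Proposition~\ref{pr:mom} and Markov's inequality then give $P\{|T_\iota|>(a/g^3)^k\}\le n^{-c_0}$. The candidate fails $(w,k)$ with probability at most $(gn^{-c_0})^{\sqrt g}$, which is negligible. By a union bound, it suffices to find such a $k$ for each $\tau$ in \eqref{eq:tau}.

\textbf{Step 3: the cases U and I.} Take $k=2$. In both cases $|\omega|_1\le1$, so the first bound is at most $n^{-2d+o(1)}$. For U we have $|\omega|_2^2\le n^{-\nu}$. The second bound then has exponent at most $-\nu+4r+2r/s-2+o(1)$, which is negative for $r<r_{\rm U}$. For I we have $|\omega|_2^2\le|\omega|_\infty\le2n^{-\tau-\nu}$. The exponent is at most $-\nu+4r+r/s-2+o(1)$, which is negative for $r<r_{\rm I}$.

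\textbf{Step 4: the case E.} Here $|\omega|_1=n^\tau$ and $|\omega|_2^2\le n^{\tau-\nu}$. Choose $r'\in(r,r_{\rm E})$ with $\beta(1-2r')-r'\ge d/2$. By \eqref{eq:tau}, $1-2r'\le\tau\le r'/s<1/2$. Let $k$ be the least positive even integer with
\begin{equation}\label{eq:k1}
k(\beta\tau-r')\ge\tau .
\end{equation}
Then $k\le2+1/d\le K$. Minimality of $k$ and $\tau\le r'/s$ give $\tau\le r'/s_k$. Since $\tau\ge1-2r'$, it follows that $r'\ge s_k/(2s_k+1)$. But $r'<r_k$, so $r'$ is smaller than the second term of the maximum in \eqref{eq:rE}. Therefore
\begin{equation}\label{eq:k2}
\tau+k(2r'+\tau-1)\le r'/s_k+k(2r'+r'/s_k-1)<\nu .
\end{equation}
By \eqref{eq:k1} and \eqref{eq:k2}, both bounds in \eqref{eq:TV} are at most $n^{-k(r'-r)+o(1)}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:lower}}

Fix $\varepsilon\in(0,1/2)$ and put $N=\lceil n^\nu\rceil$. We prove the inequality with an extra error $O(\varepsilon)$, which is enough.

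\textbf{Step 1: a Gaussian submodel.} Select $N'\le g^2N$ of the disjoint edges. Let the $\xi_{j,i}$ be independent standard normal variables. Set $Y_{j,i}=\xi_{j,i}$, except that for each selected $z=(i,l,0)$,
\[
Y_{j,l}=f_z(j/n)\,\xi_{j,i}+\xi_{j,l}.
\]
Then $\gamma_z=f_z$ and $\rho_z=f_z/(1+f_z^2)^{1/2}$ on the selected edges, and all other curves indexed by $\B$ vanish. Every link on an unselected edge is false, and adding false links cannot lower a false proportion. Hence
\begin{equation}\label{eq:lin}
\begin{split}
\FDP(t)&\ge\#\{\text{selected edges with a false link at }t\}/N',\\
\ell_{\rm E}&\ge\#\{\text{selected edges with a false link}\}/N'.
\end{split}
\end{equation}
Let $\bar R$ be the $\lambda$-measure of the links of $\RR$ on selected edges, divided by $N'$.

Below we choose $\sigma\ge s$ and $r'$ with $\sigma/(2\sigma+1)<r'<\min(r,1/2)$. Given these, put
\[
a=n^{-r'},\qquad 1/b=\lfloor(g^2a)^{-1/\sigma}\rfloor,\qquad x=ga\sqrt{3nb}.
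\]
Then $b^\sigma\ge g^2a$ and $nb\ge\sqrt n$. Moreover $x^2=n^{-(2r'+r'/\sigma-1)+o(1)}$ tends to zero polynomially.

Let $\varphi$ be a smooth function with values in $[0,1]$ and compact support in $(0,1)$, equal to one on an interval of length $1-\varepsilon$. For $c\le1/b$, put $\varphi_c(t)=\varphi(t/b-c+1)$. Its support lies in $B_c=((c-1)b,cb]$, and we call $\{\varphi_c=1\}$ the \emph{plateau} of $B_c$. We take
\[
f_z=f_0+\sum_c\vartheta_{z,c}\varphi_c,\qquad f_0\in\{0,a\},\quad|\vartheta_{z,c}|\le ga=o(b^\sigma).
\]
For large $n$, each $f_z$ is bounded by one and lies in $\mathcal H^1(1)\cap\mathcal H^s(1)$. So the model is in $\Pc$ once $L$ exceeds an absolute constant. Its spectral density is bounded, so it is in $\Pc_\beta$ if also $\max|\vartheta_{z,c}|=o(b^\beta)$. Since $r'<r$, $f_z(t)\ge a/2$ implies $\rho_z(t)\ge n^{-r}$.

\textbf{Step 2: two facts about product priors.} The law of the first components of the selected pairs does not depend on $\vartheta$. Given them, the likelihood is proportional to
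\[
\prod_{z,c}\exp\bigl(\vartheta_{z,c}W_{z,c}-\vartheta_{z,c}^2H_{z,c}/2\bigr),
\]
where $H_{z,c}=\sum_j\varphi_c(j/n)^2Y_{j,i}^2$ and $W_{z,c}=\sum_j\varphi_c(j/n)Y_{j,i}(Y_{j,l}-f_0Y_{j,i})$. The $W_{z,c}$ are conditionally independent with laws $N(\vartheta_{z,c}H_{z,c},H_{z,c})$. Outside an event of negligible probability, all $H_{z,c}\le3nb$ and all $|W_{z,c}|\le g\sqrt{3nb}$. Each likelihood factor is then $\exp\{O(gx)\}=1+o(1)$ uniformly. This proves the first fact.

\begin{itemize}[leftmargin=3em]
\item[(P1)] Under a product prior the posterior is a product. Outside an event of negligible probability, each of its marginals has density $1+o(1)$ with respect to the prior marginal, uniformly.
\end{itemize}

Let $\pi_0$ and $\pi_1$ be laws on $[-ga,ga]$, with $\pi_0$ of mean zero. Suppose that the difference $\Delta_j$ of their $j$th moments vanishes for $j<k$ and satisfies $|\Delta_j|\le\psi(ga)^j$ for $j\ge k$. Let $p_0$ and $p_1$ be the resulting densities of $W_{z,c}/\sqrt{H_{z,c}}$ with respect to $N(0,1)$, given $H_{z,c}\le3nb$. Jensen's inequality gives $p_0\ge e^{-x^2/2}$. The Hermite expansion gives
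\[
\int(p_1-p_0)^2\,dN(0,1)=\sum_jH_{z,c}^j\Delta_j^2/j!\le\psi^2x^{2k}e^{x^2}.
\]
So the $\chi^2$ divergence for one coordinate is at most $C\psi^2x^{2k}$. Since $1+\chi^2$ is multiplicative over independent coordinates, we obtain the second fact.

\begin{itemize}[leftmargin=3em]
\item[(P2)] Draw $\vartheta_{z,c}$, $(z,c)\in\mathcal I$, independently from $\pi_0$ or from $\pi_1$, and set the others to zero. If $|\mathcal I|\psi^2x^{2k}\to0$, the two laws of the data have total variation distance $o(1)$.
\end{itemize}

\textbf{Step 3: the case $r>\beta/(2\beta+1)$.} Take $\sigma=\beta$, any $r'$ allowed in Step 1, $N'=g^2N$ and $f_0=0$. Let the $\vartheta_{z,c}$ be independent, equal to $a$ with probability $1/g$ and to zero otherwise. All these models are in $\Pc_\beta$. Expectations in this step include the prior. By \eqref{eq:lin}, each of the four losses is at least the measure of the false links on selected edges, divided by $N'$. By (P1), therefore, $\E\ell_\star\ge\E\bar R-o(1)$.

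By Chernoff's bound, with prior probability $1-o(1)$ every $B_c$ has at least $(1-\varepsilon)gN\ge N$ edges with $\vartheta_{z,c}=a$. In that case $\lambda(\Sc)\ge(1-\varepsilon)^2gN$. Every link of $\Sc$ has $\vartheta_{z,c}=a$, so (P1) gives
\[
\E\lambda(\RR\cap\Sc)\le(1+o(1))\,gN\,\E\bar R+o(1).
\]
Hence $(1-\varepsilon)^2\Pow(\RR)\le\E\bar R+o(1)\le\E\ell_\star+o(1)$. From now on we may assume $r_\star<r\le\beta/(2\beta+1)$, which forces $\beta>s$. We fix $r'\in(r_\star,r)$, $N'=N$ and $f_0=a$.

\textbf{Step 4: the cases F, U and I.} Take $\sigma=s$. The model $P_0$ with $\vartheta=0$ is in $\Pc_\beta$, and its set $\Sc$ consists of all links on the selected edges. Thus $\Pow(\RR)\le\E_0\bar R$.

Partition the indices $(z,c)$ into groups of equal size. Use singletons for F, the indices with a common $c$ for U, and a single group for I. For a group $\mathcal I$, put $B_{\mathcal I}=\bigcup_{(z,c)\in\mathcal I}\{z\}\times B_c$ and $\bar R_{\mathcal I}=\lambda(\RR\cap B_{\mathcal I})/\lambda(B_{\mathcal I})$. Choose a group with $\E_0\bar R_{\mathcal I}\ge\E_0\bar R$. In each of the three cases, \eqref{eq:lin} or the definition of $\ell_{\rm F}$ gives
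\begin{equation}\label{eq:frac}
\ell_\star\ge\lambda(\text{false links of }\RR\text{ in }B_{\mathcal I})/\lambda(B_{\mathcal I}).
\end{equation}

Let $\pi_0$ be the point mass at zero. Let $\pi_1$ give mass $1-1/g$ to $-a$ and mass $1/g$ to $(g-1)a$. Both have mean zero, so (P2) applies with $k=2$ and $\psi=1$. The group sizes are $1$, $N$ and $N/b$. Accordingly, $|\mathcal I|x^4\to0$ when $r'$ exceeds
\[
\frac{s}{2s+1},\qquad\frac{s(2+\nu)}{4s+2},\qquad\frac{s(2+\nu)}{4s+1},
\]
and these are the values of $r_\star$ in the present range. If $\vartheta_{z,c}=-a$, then $f_z$ vanishes on the plateau of $B_c$. Writing $\E_1$ for expectation under the second prior, we conclude from \eqref{eq:frac}, (P1) and (P2) that
\[
\E_1\ell_\star\ge\E_1\bar R_{\mathcal I}-\varepsilon-o(1)\ge\E_0\bar R_{\mathcal I}-\varepsilon-o(1)\ge\Pow(\RR)-\varepsilon-o(1).
\]

\textbf{Step 5: the case E.} Choose an even $k$ with $r_k<r'$. Take $\sigma=s_k<\beta$ and $\delta=b^\beta/g$, so that $\delta=o(a)$. Put $y_i=\delta\sqrt{2i/k}$ for $0\le i<k/2$. Lagrange interpolation gives numbers $\chi_i$ such that $P(a^2)=\sum_i\chi_iP(y_i^2)$ for every polynomial $P$ of degree less than $k/2$. They satisfy $\sum_i|\chi_i|\le C(a/\delta)^{k-2}$.

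Let $U_y$ be the uniform law on $\{-y,y\}$. The symmetric signed measure
\[
gb\Bigl(U_a-\sum_i\chi_iU_{y_i}\Bigr)
\]
annihilates all polynomials of degree less than $k$. For $j\ge k$, its $j$th moment is at most $Cgb\,a^j$ in absolute value. Its positive and negative parts have equal mass, at most $Cgb(a/\delta)^{k-2}$. This mass tends to zero. That is clear for $k=2$, and for $k\ge4$ it follows from
\[
a/\delta\le b^{\sigma-\beta}/g\le b^{-1/(k-2)}/g .
\]
Add an atom at zero to each part to obtain probability measures $\pi_1$ and $\pi_0$, respectively. Then $\pi_0$ is supported on $[-\delta,\delta]$ and $\pi_1(\{-a\})=gb/2$.

Use these priors at all $N/b$ indices. With $\psi=Cgb$,
\[
(N/b)\,\psi^2x^{2k}=n^{\nu-r'/s_k-k(2r'+r'/s_k-1)+o(1)}\to0,
\]
because $r'>r_k$. So (P2) applies. Every model drawn from $\pi_0$ is in $\Pc_\beta$ and has $f_z\ge a/2$ on the selected edges. Hence $\Pow(\RR)\le\E_0\bar R\le\E_1\bar R+o(1)$.

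Now condition on the data under $\pi_1$. Suppose that a selected edge is linked on a set of times of measure at least $2\varepsilon$. This set meets the plateaus of at least $\varepsilon/b$ intervals. By (P1), these intervals have $\vartheta_{z,c}=-a$ independently, each with probability at least $gb/3$. So the edge has a false link with probability at least $1-e^{-\varepsilon g/3}$. Such edges form a fraction at least $\bar R-2\varepsilon$ of the selected ones. By \eqref{eq:lin},
\[
\E_1\ell_{\rm E}\ge\E_1\bar R-2\varepsilon-o(1)\ge\Pow(\RR)-2\varepsilon-o(1).
\]
All the priors used are supported on $\Pc$, so the theorem follows. \hfill$\Box$

\subsection{Proof of Corollary~\ref{co}}

(i) We have $\ell_{\rm I}\le\ell_q\le\min(\ell_{\rm I}^{1/q},\ell_{\rm U})$. If $q=o(\log g)$, then $g^{-1/q}\to0$, and the claims follow from Theorems~\ref{th:valid} and~\ref{th:lower} for I. If $q/\log n\to\infty$, error control follows from Theorem~\ref{th:valid} for U. Step 3 of the last proof applies because $\ell_q\ge\ell_{\rm I}$. In Step 4 for U, Jensen's inequality gives
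\[
\ell_q\ge b^{1/q}\,b^{-1}\int_{B_c}\FDP(t)\,dt .
\]
Since $b^{1/q}\to1$, \eqref{eq:frac} holds for $\ell_q$ up to a factor $1-o(1)$.

(ii) Step 3, and Step 4 for F, bound the power by the expected falsely linked fraction of a fixed set of links, up to an error $O(\varepsilon)+o(1)$. By Fubini's theorem, this expectation is at most $\alpha$. \hfill$\Box$

\end{document}
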